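\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}

\title{\textbf{On the spectral representation of Fisher-Snedecor processes with jumps}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Avram, Leonenko and \v Suvak wrote the transition density of the Fisher-Snedecor diffusion as a finite sum over polynomial eigenfunctions plus an integral over a continuous spectrum. We extend their theorem to a family of heavy-tailed Markov processes with downward jumps, indexed by two Laplace exponents of L\'evy processes. These processes are not reversible and need not have a diffusion part. The representation is explicit and converges absolutely for every positive time and every starting point. Its continuous part is an integral of eigenfunctions along a curve in the complex plane, which collapses to a half-line in the diffusion case. We also find the exact rate of decay of this part.

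\bigskip
\noindent\textbf{Key words.} Bernstein-gamma function, Fisher-Snedecor diffusion, L\'evy process, Non-self-adjoint generator, Spectral representation, Transition density.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60J35, 60G51, 60G18, 47D07, 33C60.

\section{Introduction}

\textbf{Origins.}
Three of the six ergodic Pearson diffusions (Ornstein-Uhlenbeck, CIR and Jacobi) have a complete system of polynomial eigenfunctions. The other three (reciprocal gamma, Student and Fisher-Snedecor) have heavy tails. For them only finitely many polynomials are available, and a continuous spectrum accounts for the rest of the transition density. The first formulas of this kind are due to Wong \cite{Wong}. The Fisher-Snedecor diffusion
\begin{equation}\label{sde}
d\widetilde X_t=-\theta\Big(\widetilde X_t-\frac{\beta}{\beta-2}\Big)dt+\sqrt{\frac{4\theta}{\alpha(\beta-2)}\widetilde X_t(\alpha\widetilde X_t+\beta)}\,dB_t
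\end{equation}
was treated by Avram, Leonenko and \v Suvak \cite[Theorem 4.1]{ALS}, for $\beta>2$ and $\alpha>2$ not an even integer; see also \cite{ALS2,ALS3}. Their formula is closely related to the Jacobi function transform \cite{Koo}. It was later carried over to time changes of \eqref{sde} by inverse subordinators \cite{LPSS,ALP}, where the spatial operator is still the same self-adjoint differential operator.

\medskip
\textbf{Pearson processes with jumps.}
One-sided jumps destroy self-adjointness, and Sturm-Liouville theory no longer applies. Spectral expansions with jumps have nevertheless been found in the three light-tailed cases: by Patie and Savov \cite{PSmem} for the CIR (Laguerre) type, by Cheridito, Patie, Srapionyan and Vaidyanathan \cite{CPSV} for the Jacobi type, and by Sarkar \cite{Sar} for the Ornstein-Uhlenbeck type. These expansions are series of polynomials. Purely continuous expansions are known for some self-similar processes \cite{KK,PZ}. We know of no such result for the heavy-tailed Pearson types, where both kinds of spectrum occur together.

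\medskip
\textbf{The model.}
Let
\begin{equation}\label{LK}
\Psi(u)=\sigma^2u^2+\mu u+\int_0^\infty\big(e^{-ur}-1+ur1_{\{r\le1\}}\big)\nu(dr),\qquad\Re u\ge0,
\end{equation}
be the Laplace exponent of a L\'evy process $\xi$ without positive jumps, so that $\E e^{u\xi_t}=e^{t\Psi(u)}$. Put
\[
\mathcal A_\Psi f(x)=\sigma^2x^2f''(x)+(\sigma^2+\mu)xf'(x)+\int_0^\infty\big(f(xe^{-r})-f(x)+rxf'(x)1_{\{r\le1\}}\big)\nu(dr).
\]
Let $\psi$ be a second exponent of the form \eqref{LK}, with characteristics $(\sigma_0,\mu_0,\nu_0)$. We study a Markov process $X$ on $[0,\infty)$ with generator
\begin{equation}\label{gen}
\G=\mathcal A_\Psi+x^{-1}\mathcal A_\psi,\qquad\text{so that}\qquad\G x^s=\Psi(s)x^s+\psi(s)x^{s-1}.
\end{equation}
It jumps from $x$ to $xe^{-r}$ at rate $\nu(dr)+x^{-1}\nu_0(dr)$. The choice
\begin{equation}\label{FS}
\Psi(u)=u(u-b),\qquad\psi(u)=u(u+a-1),\qquad a=\alpha/2,\quad b=\beta/2,
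\end{equation}
gives \eqref{sde}, through $\widetilde X_t=\frac\beta\alpha X_{2\theta t/(\beta-2)}$. The same $\Psi$ with $\psi(u)=u$ gives the reciprocal gamma diffusion. Throughout the paper we assume:
\begin{itemize}
\item[(C1)] $\psi(1)>0$;
\item[(C2)] $-\infty\le\Psi'(0+)<0$;
\item[(C3)] $\Re\Psi(ik)/|k|\to-\infty$ as $|k|\to\infty$.
\end{itemize}
In the case \eqref{FS} this means only $\alpha>0$ and $\beta>0$. Condition (C3) holds for every $\nu$ if $\sigma>0$. If $\sigma=0$ it holds, for instance, when $\nu(dr)\ge cr^{-1-p}dr$ near zero with $c>0$ and $1<p<2$. Some smoothing condition is needed, since $X_t$ has an atom when $\xi$ is compound Poisson with drift and $\psi(u)=u$. We do not claim that (C3) is the weakest one.

\medskip
\textbf{Contents and main results.}
Section 2 collects the tools, and Section 3 constructs $X$. The main result is Theorem \ref{main} in Section 4. If $\gamma$ is the minimum point of $\Psi$ on $(0,\infty)$, the transition density is
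\[
p(y;x,t)=\sum_{0\le n<\gamma}e^{t\Psi(n)}P_n(x)V_n(y)+\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}e^{t\Psi(z)}F_z(x)U_z(y)\Psi'(z)\,dz ,
\]
where the polynomials $P_n$ and the functions $F_z$ are eigenfunctions, and all terms are explicit. In Section 5 we show that the integral has exact order $t^{-3/2}e^{t\Psi(\gamma)}$, or $t^{-1/2}e^{t\Psi(\gamma)}$ when $\gamma$ is an integer, and we recover the theorem of \cite{ALS} for all $\alpha>0$. Two appendices contain the analytic estimates.

Several ingredients are borrowed. As in \cite{ALS}, we deform a Bromwich contour. The construction of $X$ is the time change used for branching diffusions in a random environment \cite{BH}. Section 3 uses an intertwining of the kind studied in \cite{CPY,PSmem}. The generalized gamma functions come from \cite{Web,PS,BS}, and the law of the exponential functional at an exponential time from \cite{Pat,PS}. The main new step is Proposition \ref{sep}, which separates the starting point from the end point. It takes the place of the Wronskian formula for the Green function of a diffusion.

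\section{General information about Laplace exponents and gamma functions}

We write $\int_{(c)}$ for the integral upwards along the vertical line with real part $c$, and $(v)_w=\Gamma(v+w)/\Gamma(v)$. The constant $C$ may change from line to line.

By (C3), either $\sigma>0$ or $\int_0^1r\,\nu(dr)=\infty$. Hence $\Psi$ is strictly convex on $[0,\infty)$ and $\Psi'(\infty)=\infty$. By (C2) there are unique numbers $0<\gamma<b$ with
\[
\Psi'(\gamma)=0,\qquad\Psi(b)=0 .
\]
Put $\Lambda=-\Psi(\gamma)>0$. For $0\le v\le\gamma$, let $v^*\in[\gamma,b]$ be the solution of $\Psi(v^*)=\Psi(v)$. From
\begin{equation}\label{re}
\Re\Psi(c+ik)=\Psi(c)-\sigma^2k^2-\int_0^\infty e^{-cr}(1-\cos kr)\,\nu(dr)
\end{equation}
we see that $\Re\Psi(c+ik)<\Psi(c)$ for $k\neq0$, and that $\Re\Psi(c+ik)\le\Psi(c)+e^{-c}\Re\Psi(ik)+2\nu(1,\infty)$. Thus for all $K,t_0>0$,
\begin{equation}\label{decay}
|e^{t\Psi(z)}|\le Ce^{t\Psi(\Re z)-K|\Im z|},\qquad0\le\Re z\le K,\quad t\ge t_0 .
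\end{equation}
For $\Re z>0$ and $\Re u\ge0$ define
\[
\phi_z(u)=\frac{\Psi(u)-\Psi(z)}{u-z}=\int_0^1\Psi'(z+\tau(u-z))\,d\tau .
\]
The next two lemmas are proved in Appendix A.

\begin{lem}\label{geom}
\begin{itemize}
\item[(i)] $\Re\phi_z(u)\ge\Psi(\Re u)/\Re u$ when $\Re z,\Re u>0$. In particular $\Re\phi_z(u)>0$ for $\Re u>b$, and $|\Psi(z)|\ge|z|/C$ for large $|z|$.
\item[(ii)] $\Psi$ is injective on $\{\Re z>\gamma\}$. For real $v\ge0$, the function $z\mapsto\phi_z(v)$ has no zero in $\{\Re z\ge\gamma\}$ if $v>\gamma$, and has there only the simple zero $v^*$ if $v\le\gamma$.
\item[(iii)] For $c>\gamma$, the curve $\Psi(c+i\mathbb R)$ meets each horizontal line exactly once, and $\Psi(\{\Re z\ge c\})$ contains all points to the right of it.
\item[(iv)] For $0<\delta<K$ there is $C$ such that $\sgn(\Im u)\arg\phi_z(u)\ge-\pi/4$ whenever $\Re z,\Re u\in[\delta,K]$ and $|\Im u|\ge C(1+|\Im z|)$.
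\end{itemize}
\end{lem}

\begin{lem}\label{stirling}
Let $f$ be holomorphic with $\Re f>0$ on $\{\Re u>r\}$. For $v,w$ in this half-plane, the limit
\[
\Pi_f(v,w)=\lim_{n\to\infty}f(n)^{w-v}\prod_{j=0}^{n-1}\frac{f(v+j)}{f(w+j)}
\]
exists and is not zero. It is holomorphic in $v$, $w$ and in any parameter on which $f$ depends holomorphically. Also $f(n+u)/f(n)\to1$ for each $u$, and $\Pi_f(v,w+1)=f(w)\Pi_f(v,w)$. For $\Re v,\Re w\ge r+1$,
\begin{equation}\label{st}
\log\Pi_f(v,w)=\int_v^w\log f(u)\,du+\tfrac12\big(\log f(v)-\log f(w)\big)+O(1),
\end{equation}
where the $O(1)$ term is bounded by an absolute constant.
\end{lem}

If $f\not\equiv0$ is a Bernstein function, $\Pi_f(1,\cdot)$ is its Bernstein-gamma function. We quote two facts about it.
\begin{itemize}
\item[(Q1)] (\cite{BY1}, \cite[Section 4]{PS}.) There is a random variable $Y_f>0$ with $\E Y_f^{u-1}=\Pi_f(1,u)$ for $\Re u>0$.
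\item[(Q2)] (\cite[Theorem 2.4]{PS}.) Let $\zeta$ be a L\'evy process and $\mathbf e$ an independent exponential time of rate $p>0$. Suppose that $\log\E e^{u\zeta_1}-p=(u-\rho)f(u)$, with $\rho>0$ and $f$ Bernstein. Then
\[
\E\Big(\int_0^{\mathbf e}e^{\zeta_t}dt\Big)^u=\frac{\Gamma(u+1)\Gamma(\rho-u)}{\Gamma(\rho)\,\Pi_f(1,u+1)},\qquad-1<u<\rho .
\]
\end{itemize}

Put $\chi(u)=\psi(u)/u$. By (C1) we can fix $\eta\in(0,1/2)$ with $\psi(1-2\eta)>0$. For $v>0$,
\[
\chi(v+u)=\chi(v)+\sigma_0^2u+\int_0^\infty(1-e^{-ur})e^{-vr}\nu_0(r,\infty)\,dr ,
\]
so $f=\chi(1-2\eta+\cdot)$ is a Bernstein function. Define
\[
W(s)=\Pi_\chi(1,s+1),\qquad\Re s>-2\eta .
\]
Then $W(s+1)=\chi(s+1)W(s)$ and $W(n)=\psi(1)\cdots\psi(n)/n!$. Weighting the law of $Y_f$ by $Y_f^{2\eta-1}$ and normalizing, we obtain a random variable $Y>0$ with $\E Y^s=W(s)$. For every $K$,
\begin{equation}\label{Wb}
|W(s)|\le C,\qquad|1/W(s)|\le C(1+|s|)^Ce^{\pi|\Im s|/2},\qquad-\eta\le\Re s\le K .
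\end{equation}
The first bound holds because $W$ is a Mellin transform. The second follows from the recurrence and \eqref{st} for $\Pi_\chi(2,s+3)$, since $|\arg\chi|<\pi/2$ and $\chi(\Re u)\le|\chi(u)|\le C(1+|u|)$.

\section{Fisher-Snedecor process with jumps}

We quote one more result, from \cite{BY2} for $\psi'(0+)\geq0$ and from \cite{DB,BD} in general.
\begin{itemize}
\item[(Q3)] Under (C1) there is a c\`adl\`ag Markov process $Z$ on $[0,\infty)$ with
\begin{equation}\label{Zmom}
\E_xZ_t^n=\sum_{k=0}^n\frac{\psi(k+1)\cdots\psi(n)}{(n-k)!}x^kt^{n-k}=\sum_{k=0}^n\binom nk\frac{W(n)}{W(k)}x^kt^{n-k}.
\end{equation}
It is self-similar: for $c>0$, $(cZ_{t/c})$ under $\mathbb P_x$ has the law of $Z$ under $\mathbb P_{cx}$.
\end{itemize}
This is the Lamperti process of $\psi$, extended so as to leave $0$ continuously. Since $\E_xZ_1^n\le n!(C+x)^n$, the moments \eqref{Zmom} determine its transition laws.

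Take $Z$ independent of $\xi$ and define
\[
X_t=e^{\xi_t}\,Z\Big(\int_0^te^{-\xi_r}dr\Big),\qquad I_t=\int_0^te^{\xi_r}dr .
\]
Condition on $\xi$ and on the path of $X$ up to time $t_0$. By self-similarity, $X_{t_0+t}$ then has the law of $Z$ started from $X_{t_0}e^{\xi_{t_0+t}-\xi_{t_0}}$ and run for the time $\int_{t_0}^{t_0+t}e^{\xi_{t_0+t}-\xi_r}dr$. Only $X_{t_0}$ and the increments of $\xi$ after $t_0$ appear here, so $X$ is a time-homogeneous Markov process. Reversing $\xi$ on $[0,t]$ gives
\begin{equation}\label{mix}
\mathbb P_x(X_t\in\cdot)=\E\,Q_{I_t}(xe^{\xi_t},\cdot),\qquad\text{where }Q_t(x,\cdot)=\mathbb P_x(Z_t\in\cdot).
\end{equation}
That $X$ has generator \eqref{gen} is checked in \eqref{dynkin} below. In the case \eqref{FS}, $2Z$ is a squared Bessel process of dimension $\alpha$, instantaneously reflected at $0$ if $\alpha<2$. It\^o's formula then gives $dX_t=(a+(1-b)X_t)dt+\sqrt{2X_t(1+X_t)}\,dB_t$, which is \eqref{sde} after scaling.

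For an integer $N\ge0$, a point $x\ge0$ and a function $h$ of $w$, put
\begin{equation}\label{S}
\cS^N_x[h]=\sum_{n=0}^N\frac{(-x)^n\,h(n)}{n!\,W(n)}+\frac1{2\pi i}\int_{(N+1/2)}\frac{\Gamma(-w)}{W(w)}\,h(w)\,x^w\,dw .
\end{equation}
The terms of the sum are the contributions of the poles of $\Gamma(-w)$. Hence $N$ may be increased without changing $\cS_x^N[h]$ if $h$ is holomorphic for $\Re w\ge N+1/2$ and decays exponentially in vertical strips.

Also put
\[
D_t(w,s)=\E\big[e^{w\xi_t}I_t^{\,s-w}\big],\qquad\Re w\ge0,\quad\Re s\ge0 .
\]
Both $I_t/t$ and $te^{\xi_t}/I_t$ are stochastically dominated by $\exp(\sup_{r\le t}\xi_r)$, which has moments of all positive orders. So $D_t(w,s)$ is finite, continuous in $t>0$, and holomorphic in each of $w,s$ in the open right half-plane.

\begin{prop}\label{mellinX}
Let $x\ge0$ and $t>0$. Then $\mathbb P_x(X_t=0)=0$, and
\[
\E_xX_t^s=W(s)\,\cS_x^N\big[(-s)_w\,D_t(w,s)\big],\qquad0<\Re s<N+\tfrac12 .
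\]
\end{prop}

\begin{proof}
We first show that, for the same $s$,
\begin{equation}\label{mellinZ}
\E_xZ_t^s=W(s)\,\cS_x^N\big[(-s)_w\,t^{s-w}\big].
\end{equation}
By scaling, take $t=1$. If $Z$ starts from $xY$, then \eqref{Zmom} shows that $Z_1$ has moments $W(n)(1+x)^n\le C^nn!$. It therefore has the law of $(1+x)Y$. Fix $s\in(-\eta,0)$ and put $g(x)=\E_xZ_1^s\in(0,\infty]$. Then $\E g(xY)=W(s)(1+x)^s$. Integrating against $x^{-w-1}dx$, first for real $w$ by Tonelli's theorem, we get
\[
W(w)\int_0^\infty g(x)x^{-w-1}dx=W(s)\,\Gamma(-w)\,(-s)_w,\qquad s<\Re w<0 .
\]
By \eqref{Wb} and Stirling's formula, $\Gamma(-w)(-s)_w/W(w)$ decays exponentially in vertical strips. Mellin inversion and a shift of the line to the right give \eqref{mellinZ} for almost every $x$, simultaneously for all rational $s\in(-\eta,0)$. For such $x$ both sides are holomorphic in $-\eta<\Re s<N+1/2$, so they agree there. For $\Re s>0$ both sides are continuous in $x\ge0$, the left side by the method of moments. This proves \eqref{mellinZ}.

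Letting $s\downarrow0$ in \eqref{mellinZ} gives $\mathbb P_x(Z_t>0)=1$. Both claims now follow from \eqref{mix}. Fubini's theorem applies because $D_t(\Re w,\Re s)<\infty$.
\end{proof}

\section{Spectral representation of the transition density}

\subsection{Eigenfunctions}

Fix an integer $J\ge b+1$ and put $\Delta(z)=\prod_{j=0}^{J-1}\phi_z(j)$. By Lemma \ref{geom}(i),(ii), the zeros of $\Delta$ in $\{\Re z\ge\gamma\}$ are the simple zeros $n^*$, for integers $0\le n\le\gamma$, and $1/\Delta(z)$ is bounded for large $|z|$. For $\Re z>0$ define the meromorphic functions
\begin{equation}\label{H}
H_z(u)=\lim_{n\to\infty}\phi_z(n)^u\prod_{j=0}^{n-1}\frac{\phi_z(j)}{\phi_z(u+j)}=\frac{\Delta(z)\,\Pi_{\phi_z}(J,J+u)}{\prod_{j=0}^{J-1}\phi_z(u+j)},
\end{equation}
\[
A_z(w)=\frac{\Gamma(w-z)}{\Gamma(-z)}H_z(w),\qquad M_z(s)=\frac{\Gamma(s+1)\Gamma(z-s)}{\Gamma(z+1)\,H_z(s+1)} .
\]
Since $H_z(0)=1$ and $H_z(u+1)=\phi_z(u)H_z(u)$, we have
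\begin{equation}\label{rec}
A_z(w+1)=(\Psi(w)-\Psi(z))A_z(w),\qquad(\Psi(z)-\Psi(s))M_z(s)=sM_z(s-1),
\end{equation}
and $A_z(n)=\prod_{j<n}(\Psi(j)-\Psi(z))$. The following estimates are proved in Appendix B.

\begin{lem}\label{bounds}
Let $0<\delta<K$ and $\delta\le\Re z\le K$. In the ranges below, $A_z(w)$ and $\Delta(z)M_z(s)$ are holomorphic in both variables, and
\begin{align*}
|A_z(w)|&\le Ce^{C|\Im z|-|\Im w|/2},&&\max(b,\Re z)+\tfrac12\le\Re w\le K,\\
|\Delta(z)M_z(s)|&\le Ce^{C|\Im z|-|\Im s|},&&-\eta\le\Re s\le\Re z-\delta,
\end{align*}
with $C$ independent of $z,w,s$.
\end{lem}

For $\Re z>0$, $x\ge0$ and $y>0$ we can now define
\begin{equation}\label{FU}
F_z(x)=\cS_x^N[A_z],\qquad U_z(y)=\frac1{2\pi i}\int_{(s_0)}W(s)M_z(s)\,y^{-s-1}ds .
\end{equation}
Here $N\ge\max(b,\Re z)$ and $-\eta\le s_0<\Re z$, and the result does not depend on these choices. Note that $F_z(0)=1$. Both $F_z(x)$ and $\Delta(z)U_z(y)$ are holomorphic in $\Re z>0$. For $s_0>0$ and $s_0+\delta\le\Re z\le K$, Lemma \ref{bounds} and \eqref{Wb} give
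\begin{equation}\label{FUb}
|F_z(x)|\le Ce^{C|\Im z|}(1+x)^C,\qquad|\Delta(z)U_z(y)|\le Ce^{C|\Im z|}\min\big(y^{\eta-1},y^{-s_0-1}\big).
\end{equation}
For integers $n$ put
\begin{equation}\label{PV}
P_n(x)=\sum_{k=0}^nx^k\prod_{j=0}^{k-1}\frac{\Psi(n)-\Psi(j)}{\psi(j+1)}\quad(0\le n\le\gamma),\qquad V_n(y)=\Res_{z=n^*}\Psi'(z)U_z(y)\quad(0\le n<\gamma).
\end{equation}
The polynomial $P_n$ has degree $n$. At $z=n^*$ we have $\Delta(z)=0$, so the integral in $\cS_x^N[A_z]$ vanishes and $F_{n^*}=P_n$.

\subsection{Separation of variables}

\begin{prop}\label{sep}
Let $t>0$, $c>b$ and $0<\Re s<c$. If $w$ is a non-negative integer, or if $\Re w>c+\frac12$, then
\begin{equation}\label{sepf}
(-s)_w\,D_t(w,s)=\frac1{2\pi i}\int_{(c)}e^{t\Psi(z)}A_z(w)M_z(s)\Psi'(z)\,dz .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{decay} and Lemma \ref{bounds}, the integral converges absolutely. It is holomorphic in $s$, and in $(w,s)$ when $\Re w>c+\frac12$.

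\emph{Step 1: the Laplace transform in time.} Let $w\ge0$ and $s>\max(0,w-1)$ be real. Take a real $z>\max(b,w,s)$ and put $q=\Psi(z)$. Under the Esscher change of measure $e^{w\xi_t-t\Psi(w)}$, the exponent of $\xi$ is $\Psi(w+u)-\Psi(w)$. Subtracting the rate $p=q-\Psi(w)=(z-w)\phi_z(w)>0$ leaves
\[
\Psi(w+u)-q=\big(u-(z-w)\big)\phi_z(w+u).
\]
The function $f=\phi_z(w+\cdot)$ is Bernstein, because $f(0)>0$ and $\Psi''$ is completely monotone. Moreover $\Pi_f(1,s-w+1)=H_z(s+1)/H_z(w+1)$. Applying (Q2) with $u=s-w$ and dividing by $p$, we get
\begin{equation}\label{L}
\int_0^\infty e^{-t\Psi(z)}D_t(w,s)\,dt=L_z(w,s):=\Gamma(s-w+1)\frac{\Gamma(z-s)\,H_z(w)}{\Gamma(z-w+1)\,H_z(s+1)} .
\end{equation}

\emph{Step 2: inversion.} For the same $w,s$ we show that
\begin{equation}\label{inv}
D_t(w,s)=\frac1{2\pi i}\int_{(c)}e^{t\Psi(z)}L_z(w,s)\Psi'(z)\,dz,\qquad c>\max(b,s).
\end{equation}
By Lemma \ref{geom}(ii), $L_z$ is holomorphic in $\Re z>\max(b,s)$. As $|z|\to\infty$ in this half-plane, $\phi_z(u)\sim\Psi(z)/z$ uniformly for $u$ in bounded subsets of $[0,\infty)$. So \eqref{H} and \eqref{st} give $|H_z(u)|\asymp|\Psi(z)/z|^u$ for fixed $u\ge0$, and therefore
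\begin{equation}\label{Lb}
|L_z(w,s)|\le C|\Psi(z)|^{w-s-1}\to0 .
\end{equation}
By \eqref{decay} and Cauchy's theorem, the integral in \eqref{inv} does not depend on $c$. We may thus assume $c>w$.

By Lemma \ref{geom}(ii),(iii), $\widehat L(q)=L_{\Psi^{-1}(q)}(w,s)$ is holomorphic on a neighbourhood of the closed region to the right of the curve $\Psi(c+i\mathbb R)$. By \eqref{re}, this region contains the half-plane $\Re q\ge\Psi(c)$. There $\widehat L$ is the Laplace transform of $D_t$, by \eqref{L} and analytic continuation. Deform the segment from $\Psi(c)-iT$ to $\Psi(c)+iT$ into the part of the curve with $|\Im q|\le T$ and two horizontal segments. By \eqref{Lb}, these segments contribute at most $CT^{w-s-1}e^{t\Psi(c)}/t$ to $\int e^{qt}\widehat L(q)dq$. Hence the truncated Bromwich integrals converge to the right side of \eqref{inv} as $T\to\infty$. Their Ces\`aro means converge to $D_t(w,s)$ by Fej\'er's theorem, since $e^{-t\Psi(c)}D_t$ is integrable and continuous on $(0,\infty)$. This proves \eqref{inv}.

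\emph{Step 3: integer $w$.} The recurrence for $\Gamma$ gives $(-s)_nL_z(n,s)=A_z(n)M_z(s)$. For $c>\max(b,n)$, formula \eqref{sepf} with $w=n$ therefore holds on the interval $\max(0,n-1)<s<c$. It extends analytically to $0<\Re s<c$. The line may then be moved to any $c>\max(b,\Re s)$.

\emph{Step 4: general $w$.} By analytic continuation it suffices to treat the non-empty open set of real pairs with
\[
0<s<c,\qquad c+\tfrac12<w<s+1 .
\]
The reflection formula for $\Gamma$ and the identity
\[
\sin\pi z\,\sin\pi(w-s)-\sin\pi s\,\sin\pi(w-z)=\sin\pi w\,\sin\pi(z-s)
\]
give
\[
(-s)_wL_z(w,s)-A_z(w)M_z(s)=\frac{\Gamma(s+1)\sin\pi w}{\sin\pi(w-s)}\,R(z),\qquad R(z)=\frac{\Gamma(w-z)H_z(w)}{\Gamma(s+1-z)H_z(s+1)} .
\]
In view of \eqref{inv}, it remains to prove that
\begin{equation}\label{zero}
\int_{(c)}e^{t\Psi(z)}R(z)\Psi'(z)\,dz=0 .
\end{equation}
Combine Gauss' product for $\Gamma$ with \eqref{H}, and use $n\phi_z(n)/\Psi(n)\to1$. This gives $R(z)=\lim_nR_n(\Psi(z))$, where
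\[
R_n(q)=\Psi(n)^{w-s-1}\prod_{j=0}^{n-1}\Big(1+\frac{\Psi(s+1+j)-\Psi(w+j)}{\Psi(w+j)-q}\Big),\qquad n>b .
\]
We have $\Psi(c)<\Psi(w+j)<\Psi(s+1+j)$. So $R_n$ is holomorphic on the half-plane $\Re q\le\Psi(c)$, and there
\[
|R_n(q)|\le R_n(\Psi(c))\le C,
\]
with $C$ independent of $n$ because $R_n(\Psi(c))\to R(c)$. The curve $\Psi(c+i\mathbb R)$ lies in this half-plane. Hence the integral of $e^{qt}R_n(q)$ along the curve from $\Psi(c-ik)$ to $\Psi(c+ik)$ equals the integral along the vertical chord joining these points. The latter is $O(k^2e^{t\Re\Psi(c+ik)})$, which tends to $0$ as $k\to\infty$. So \eqref{zero} holds with $R_n\circ\Psi$ in place of $R$, and dominated convergence completes the proof.
\end{proof}

\subsection{The representation}

For $0\le\kappa<\gamma$ let $\|f\|_\kappa=\int_0^\infty|f(y)|(1+y)^\kappa dy$.

\begin{thm}\label{main}
Assume (C1)--(C3), and let $F_z,U_z,P_n,V_n$ be given by \eqref{FU} and \eqref{PV}.
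\begin{itemize}
\item[(i)] For all $t>0$ and $x\ge0$, the law of $X_t$ under $\mathbb P_x$ has a density $p(y;x,t)$ on $(0,\infty)$, jointly continuous in $(y,x,t)$. It equals $p_d+p_c$, where
\begin{align}
p_d(y;x,t)&=\sum_{0\le n<\gamma}e^{t\Psi(n)}P_n(x)V_n(y),\label{pd}\\
p_c(y;x,t)&=\frac1{2\pi i}\int_{(\gamma)}e^{t\Psi(z)}F_z(x)U_z(y)\Psi'(z)\,dz .\label{pc}
\end{align}
The integrand is continuous on the line. The integral converges absolutely, both locally uniformly in $(y,x,t)$ and in each norm $\|\cdot\|_\kappa$.
\item[(ii)] For $\Re z>0$ we have $\G F_z=\Psi(z)F_z$ on $(0,\infty)$, and $\E_xF_z(X_t)=e^{t\Psi(z)}F_z(x)$. In particular $\E_xP_n(X_t)=e^{t\Psi(n)}P_n(x)$.
\item[(iii)] For integers $0\le m,n<\gamma$,
\[
\int_0^\infty P_m(y)V_n(y)\,dy=\delta_{mn},\qquad\int_0^\infty P_m(y)\,p_c(y;x,t)\,dy=0,
\]
and $\int_0^\infty V_n(x)p(y;x,t)\,dx=e^{t\Psi(n)}V_n(y)$ for almost every $y$.
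\end{itemize}
\end{thm}

\begin{proof}
(i) Take $c>b$ and an integer $N>c$. Insert \eqref{sepf} into Proposition \ref{mellinX}. By \eqref{decay}, \eqref{Wb} and Lemma \ref{bounds}, the integrals in $w$ and $z$ may be exchanged. We get
\begin{equation}\label{mel}
\E_xX_t^s=\frac1{2\pi i}\int_{(c)}e^{t\Psi(z)}F_z(x)\,W(s)M_z(s)\,\Psi'(z)\,dz,\qquad0\le\Re s<c,
\end{equation}
where the case $\Re s=0$ follows by continuity. By the same estimates, the integrand is absolutely integrable over $z\in c+i\mathbb R$ and $s\in i\mathbb R$. Fourier inversion for $\log X_t$ shows that $X_t$ has the density
\[
p(y;x,t)=\frac1{2\pi i}\int_{(c)}e^{t\Psi(z)}F_z(x)U_z(y)\Psi'(z)\,dz .
\]
In the strip $\gamma\le\Re z\le c$, this integrand can be singular only at the simple zeros $n^*$ of $\Delta$. If $\gamma$ is an integer, the singularity at $\gamma^*=\gamma$ is removable, because $\Psi'(\gamma)=0$. For $n<\gamma$ we have $n^*>\gamma$, and the residue is $e^{t\Psi(n)}P_n(x)V_n(y)$. By \eqref{decay} and \eqref{FUb} we may move the line to $\Re z=\gamma$, which gives \eqref{pd} and \eqref{pc}. The same bounds, with $\kappa<s_0<\gamma$, give the convergence and continuity statements. They also give $\|V_n\|_\kappa<\infty$ and
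\begin{equation}\label{pcb}
\|p_c(\cdot\,;x,t)\|_\kappa\le C(1+x)^Ce^{-\Lambda t},\qquad t\ge1 .
\end{equation}

(ii) The operators $\mathcal A_\Psi$ and $\mathcal A_\psi$ may be applied under the integral in \eqref{S}, whose integrand decays exponentially. Since $\psi(w+1)\Gamma(-w-1)/W(w+1)=-\Gamma(-w)/W(w)$, we get
\[
\mathcal A_\Psi\cS_x^N[A_z]=\cS_x^N[\Psi A_z],\qquad x^{-1}\mathcal A_\psi\cS_x^{N+1}[A_z]=-\cS_x^N[A_z(\cdot+1)] .
\]
Adding these and using \eqref{rec} gives $\G F_z=\Psi(z)F_z$.

Next, differentiate \eqref{mel} in $t$, with $c$ large. By \eqref{rec} and $sW(s)=\psi(s)W(s-1)$,
\[
\partial_t\E_xX_t^s=\Psi(s)\E_xX_t^s+\psi(s)\E_xX_t^{s-1},\qquad\Re s\ge1,\quad t>0 .
\]
By \eqref{Zmom} and \eqref{mix}, all moments of $X_t$ are bounded for bounded $t$. So $\E_xX_t^s\to x^s$ as $t\downarrow0$, by right continuity. Therefore
\begin{equation}\label{dynkin}
\E_xf(X_t)=f(x)+\int_0^t\E_x\G f(X_r)\,dr
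\end{equation}
for $f=1$ and for $f(x)=x^s$ with $\Re s\ge1$. By superposition, \eqref{dynkin} holds for $f\in C_c^\infty(0,\infty)$ and for $f=F_z$. The last case gives $\E_xF_z(X_t)=e^{t\Psi(z)}F_z(x)$.

(iii) Take $x=0$. By (i), (ii) and \eqref{pcb} with $\kappa=m$,
\[
e^{t\Psi(m)}=\sum_{n<\gamma}e^{t\Psi(n)}\int_0^\infty P_mV_n\,dy+O(e^{-\Lambda t}),\qquad t\to\infty .
\]
The numbers $\Psi(n)$, $n<\gamma$, are distinct and greater than $-\Lambda$. Comparing coefficients gives the first identity. The second follows from the first and (ii).

For the third, let $T_tg(y)=\int g(x)p(y;x,t)dx$, a contraction of $L^1$. The Chapman-Kolmogorov equation $T_tp(\cdot\,;0,r)=p(\cdot\,;0,r+t)$ and \eqref{pcb} give
\[
\Big\|\sum_{n<\gamma}e^{r\Psi(n)}\big(T_tV_n-e^{t\Psi(n)}V_n\big)\Big\|_0=O(e^{-\Lambda r}),\qquad r\to\infty,
\]
and we compare coefficients again.
\end{proof}

\begin{rem}
The eigenvalues in \eqref{pc} fill the curve $\Psi(\gamma+i\mathbb R)$, whose rightmost point is $-\Lambda$. Since
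\[
\frac d{dk}\Im\Psi(\gamma+ik)=\int_0^\infty re^{-\gamma r}(1-\cos kr)\,\nu(dr),
\]
this curve is real only if $\nu=0$. By \eqref{L} with $w=0$, the function $U_z$ for real $z>b$ is the Green function $\int_0^\infty e^{-t\Psi(z)}p(\cdot\,;0,t)dt$. Formula \eqref{pc} uses its meromorphic continuation.
\end{rem}

\begin{rem}
When $\Psi$ and $\psi$ are rational, $H_z$ and $W$ reduce to gamma functions. For example, let $\Psi(u)=u^2+\mu u-\lambda u/(u+\rho)$, which corresponds to exponentially distributed jumps of $\xi$, and let $\psi(u)=u(u+a-1)$. Then $F_z(x)={}_3F_2(-z_1,-z_2,-z_3;\rho,a;-x)$, where $z_1,z_2,z_3$ are the roots of $\Psi(u)=\Psi(z)$.
\end{rem}

\section{Consequences of the representation}

\subsection{Behaviour for large times}

\begin{cor}
\begin{itemize}
\item[(i)] $V_0$ is the density of the unique invariant law of $X$. Its moment of order $s\ge0$ is finite exactly when $s<b$, and then equals
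\[
\frac{W(s)\,\Gamma(s+1)\,\Gamma(b-s)}{\Gamma(b)\,\Pi_{\phi_b}(1,s+1)} .
\]
\item[(ii)] Fix $x\ge0$ and let $t\to\infty$. Pointwise in $y$ and in each norm $\|\cdot\|_\kappa$,
\begin{align*}
t^{3/2}e^{\Lambda t}p_c(y;x,t)&\to-\frac{F_\gamma(x)}{\sqrt{2\pi\Psi''(\gamma)}}\;\partial_zU_z(y)\big|_{z=\gamma}&&\text{if }\gamma\notin\mathbb N,\\
t^{1/2}e^{\Lambda t}p_c(y;x,t)&\to\frac{P_\gamma(x)}{\sqrt{2\pi\Psi''(\gamma)}}\;\lim_{z\to\gamma}\Psi'(z)U_z(y)&&\text{if }\gamma\in\mathbb N .
\end{align*}
Neither limit vanishes identically in $(x,y)$.
\end{itemize}
\end{cor}

\begin{proof}
(i) By Theorem \ref{main} and \eqref{pcb}, $p(\cdot\,;x,t)\to V_0$ in $L^1$ for every $x$. This proves the first claim. The formula is the residue of $W(s)M_z(s)\Psi'(z)$ at $z=0^*=b$, since $z\phi_z(0)=\Psi(z)$. It tends to infinity as $s\uparrow b$.

(ii) Let $G$ be continuous on $\gamma+i\mathbb R$, with values in a Banach space and with norm at most $Ce^{C|\Im z|}$. By \eqref{re}, \eqref{decay} and Laplace's method,
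\[
\frac{\sqrt t\,e^{\Lambda t}}{2\pi i}\int_{(\gamma)}e^{t\Psi(z)}G(z)\,dz\to\frac{G(\gamma)}{\sqrt{2\pi\Psi''(\gamma)}} .
\]
If $\gamma\in\mathbb N$, take $G=F_zU_z\Psi'$. Otherwise $1/\Delta$ is bounded on the line, and integration by parts gives
\[
p_c=-\frac1{2\pi i\,t}\int_{(\gamma)}e^{t\Psi(z)}\,\partial_z(F_zU_z)\,dz .
\]
The function $G=\partial_z(F_zU_z)$ obeys the required bound, by \eqref{FUb} and Cauchy's estimates. As in Step 4 above,
\[
A_z(w)=\lim_n\Psi(n)^w\prod_{j<n}\frac{\Psi(j)-\Psi(z)}{\Psi(w+j)-\Psi(z)},
\]
so $F_z$ depends on $z$ only through $\Psi(z)$. Thus $F_v=F_{v^*}$ for $0<v<\gamma$, and letting $v\uparrow\gamma$ gives $\partial_zF_z|_{z=\gamma}=0$. This proves the first limit.

Finally, $\Delta(z)M_z(s)/\Gamma(z-s)$ is holomorphic and non-zero near $z=s=\gamma$, by \eqref{H} and Lemma \ref{geom}(ii). So in both cases the $s$-th moment of the limiting function of $y$ is unbounded as $s\uparrow\gamma$, and that function is not zero. Also $F_\gamma(0)=1$.
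\end{proof}

\subsection{Real spectrum and the Fisher-Snedecor diffusion}

\begin{cor}\label{real}
Let $\Psi(u)=u(u-b)$ with $b>0$, and write $z=b/2+ik$.
\begin{itemize}
\item[(i)] For every $\psi$ satisfying (C1),
\[
p_c(y;x,t)=\frac1{2\pi}\int_0^\infty e^{-(b^2/4+k^2)t}\Big|\frac{\Gamma(-z)}{\Gamma(2ik)}\Big|^2F_z(x)\,G_k(y)\,dk,
\]
where
\[
G_k(y)=\frac1{2\pi i}\int_{(0)}W(s)\frac{\Gamma(z-s)\Gamma(\bar z-s)}{\Gamma(-s)}\,y^{-s-1}ds .
\]
\item[(ii)] Let also $\psi(u)=u(u+a-1)$ with $a>0$, and put $\mathfrak m(y)=y^{a-1}(1+y)^{-a-b}$. Then $F_z(x)={}_2F_1(-z,z-b;a;-x)$ and
\begin{align*}
\frac{p(y;x,t)}{\mathfrak m(y)}={}&\sum_{0\le n<b/2}e^{-n(b-n)t}\,\frac{P_n(x)P_n(y)}{\int_0^\infty P_n^2\,\mathfrak m}\\
&+\frac1{2\pi}\int_0^\infty e^{-(b^2/4+k^2)t}\Big|\frac{\Gamma(-z)\Gamma(a+z)}{\Gamma(a)\Gamma(2ik)}\Big|^2F_z(x)F_z(y)\,dk .
\end{align*}
\end{itemize}
\end{cor}

\begin{proof}
(i) Here $\gamma=b/2$, $\Psi'(z)=2ik$, $H_z(u)=(z-b)_u$ and $F_{\bar z}=F_z$. The reflection formula gives
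\[
M_z(s)=-\pi^{-2}|\Gamma(-z)|^2\,\Gamma(s+1)\Gamma(z-s)\Gamma(\bar z-s)\,\sin\pi z\,\sin\pi(\bar z-s).
\]
Use $\sin\pi\bar z\sin\pi(z-s)-\sin\pi z\sin\pi(\bar z-s)=i\sin\pi s\,\sinh2\pi k$ and $|\Gamma(2ik)|^2=\pi/(2k\sinh2\pi k)$. We get
\[
2ik\big(M_z(s)-M_{\bar z}(s)\big)=\Big|\frac{\Gamma(-z)}{\Gamma(2ik)}\Big|^2\,\frac{\Gamma(z-s)\Gamma(\bar z-s)}{\Gamma(-s)} .
\]
Now combine the contributions of $k$ and $-k$ in \eqref{pc}.

(ii) Now $W(s)=(a)_s$, and \eqref{S} is Barnes' integral for ${}_2F_1$. Let $0<\Re v\le b$. Euler's transformation gives $\mathfrak m(y)F_v(y)=y^{a-1}{}_2F_1(a+v,a+b-v;a;-y)$, and hence, for $-\eta<\Re s<0$,
\[
\int_0^\infty y^s\,\mathfrak m(y)F_v(y)\,dy=\frac{\Gamma(a)^2}{\Gamma(a+v)\Gamma(a+b-v)}\,W(s)\frac{\Gamma(v-s)\Gamma(b-v-s)}{\Gamma(-s)} .
\]
With $v=z$ this gives $G_k=|\Gamma(a+z)/\Gamma(a)|^2\,\mathfrak mF_z$. The $s$-th moment of $V_n$ is a constant multiple of $W(s)\Gamma(b-n-s)(-s)_n$. So the choice $v=b-n$ shows that $V_n$ is a multiple of $\mathfrak mP_n$. Theorem \ref{main}(iii) fixes the constant.
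\end{proof}

\begin{rem}
After the scaling in \eqref{FS} and the substitution $\lambda=\frac{2\theta}{\beta-2}(\frac{\beta^2}{16}+k^2)$, Corollary \ref{real}(ii) is the representation of \cite[Theorem 4.1]{ALS}, with no restriction on $\alpha>0$. Two details differ from the formula printed there. The substitution produces a factor $(\beta-2)/(2\theta)$ in front of the integral. Also, when $\beta/4$ is an integer the index $n=\beta/4$ does not occur, as the corresponding polynomial is not square integrable. This diffusion case can also be obtained from the Jacobi transform \cite{Koo}; the new content of Theorem \ref{main} is the case $\nu+\nu_0\ne0$.
\end{rem}

\appendix
\section{Proofs of Lemmas \ref{geom} and \ref{stirling}}

\begin{proof}[Proof of Lemma \ref{geom}]
(i) Differentiating \eqref{LK} gives $\Re\Psi'(u)\ge\Psi'(\Re u)$. Hence $\Re\phi_z(u)\ge\phi_{\Re z}(\Re u)$, and this is at least $\Psi(\Re u)/\Re u$ by convexity. Taking $u=b+1$ gives the lower bound for $|\Psi(z)|$.

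(ii) If $\Re z>\gamma$ and $\Re u\ge\gamma$, then $\Re\phi_z(u)\ge\phi_{\Re z}(\Re u)>0$. So $\Psi(z)=\Psi(u)$ forces $z=u$; this is the Noshiro-Warschawski argument. If $\Re z=\gamma$ and $z\ne\gamma$, then $\Re\Psi(z)<\Psi(\gamma)\le\Psi(v)$. Thus the only solution of $\Psi(z)=\Psi(v)$ in $\{\Re z\ge\gamma\}$ is $v$ if $v\ge\gamma$, and $v^*$ if $v\le\gamma$. It is a simple root unless $v=\gamma$, when it is a double root. Dividing by $z-v$ gives the claim.

(iii) The first claim follows from $\frac d{dk}\Im\Psi(c+ik)=\Re\Psi'(c+ik)\ge\Psi'(c)>0$. On $\{\Re z\ge c\}$ the function $1/\Psi'$ is bounded and has positive real part. So the solution of $\dot z=1/\Psi'(z)$, $z(0)=c+ik$, exists for all $\tau\ge0$ and stays in this half-plane. It satisfies $\Psi(z(\tau))=\Psi(c+ik)+\tau$.

(iv) For $\Re\zeta\ge0$ we have $\Psi(\delta+\zeta)=\Psi(\delta)+\zeta\Psi'(\delta)+\zeta h(\zeta)$, where
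\[
h(\zeta)=\sigma^2\zeta+\int_0^\infty re^{-\delta r}g(\zeta r)\,\nu(dr),\qquad g(\zeta)=\int_0^1(1-e^{-\zeta\tau})\,d\tau .
\]
For $\zeta\ne0$ we have $\Re g(\zeta)>0$. Also $g(\zeta)\sim\zeta/2$ at $0$ and $g(\zeta)\to1$ at infinity, so $|g(\zeta)|\asymp\min(1,|\zeta|)$. If $\Im\zeta\ge0$, then $\Im g(\zeta)=\int_0^1e^{-\tau\Re\zeta}\sin(\tau\Im\zeta)d\tau\ge0$, because the weight is non-increasing. So $g$ and $h$ map the closed first quadrant into itself. It follows, using conjugation for $\Im\zeta<0$, that
\[
|h(\zeta)|\asymp\omega(|\zeta|),\qquad\omega(\rho)=\sigma^2\rho+\int_0^\infty re^{-\delta r}\min(1,\rho r)\,\nu(dr).
\]
The function $\omega$ is non-decreasing, and it is unbounded by (C3). Put $\zeta=u-\delta$ and $\zeta'=z-\delta$. For $|\zeta|>2|\zeta'|$,
\[
\phi_z(u)=\Psi'(\delta)+\frac{\zeta h(\zeta)-\zeta'h(\zeta')}{\zeta-\zeta'}=h(\zeta)\Big(1+O\Big(\frac{|\zeta'|}{|\zeta|}+\frac1{\omega(|\zeta|)}\Big)\Big).
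\]
If $|\Im u|\ge C(1+|\Im z|)$ with $C$ large, the error term has modulus at most $1/2$. It then changes the argument by at most $\pi/6$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stirling}]
The function $\ell=\log f$ satisfies $|\Im\ell|<\pi/2$. The Schwarz formula on discs gives $|\ell^{(j)}(u)|\le C(\Re u-r)^{-j}$ for $j=1,2$, with $C$ absolute. In particular $\ell(n+u)=\ell(n)+O(1/n)$, locally uniformly in $u$. By the trapezoidal rule,
\[
\sum_{j=0}^{n-1}\ell(v+j)=\int_v^{v+n}\ell(u)\,du+\frac{\ell(v)-\ell(v+n)}2+\varepsilon(v)+O(1/n),
\]
where $\varepsilon(v)=\frac12\int_0^\infty\{\tau\}(1-\{\tau\})\ell''(v+\tau)d\tau$ and $\{\tau\}$ is the fractional part. Subtract the same formula for $w$, and use $\int_{v+n}^{w+n}\ell=(w-v)\ell(n)+O(1/n)$. The logarithm of the $n$-th term in the definition of $\Pi_f$ is then
\[
\int_v^w\ell(u)\,du+\frac{\ell(v)-\ell(w)}2+\varepsilon(v)-\varepsilon(w)+O(1/n),
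\]
locally uniformly in $(v,w)$ and uniformly in $f$. Since $|\varepsilon(v)|\le C/(\Re v-r)$, this proves existence, holomorphy and \eqref{st}. The recurrence follows from the definition and $f(n+w)/f(n)\to1$.
\end{proof}

\section{Proof of Lemma \ref{bounds}}

Let $\Theta$ denote any factor of the form $C(1+|z|+|u|)^C$, where $u$ is the second variable of the function being estimated. On each half-plane $\Re u\ge\delta'>0$ we have $|\Psi'(u)|\le C(1+|u|)$. Hence $|\phi_z(u)|\le\Theta$ there, and $|\Delta(z)|\le\Theta$. For $\Re u\ge b+\frac12$, Lemma \ref{geom}(i) gives $|\phi_z(u)|\ge1/C$. The holomorphy claims follow from this, \eqref{H} and Lemma \ref{stirling}.

Let $0\le\Re u\le K+1$. Apply \eqref{st} to $f=\phi_z$ with $r=b$, integrating first horizontally and then vertically. This gives
\begin{equation}\label{mod}
\log|\Pi_{\phi_z}(J,J+u)|=-\int_0^{\Im u}\arg\phi_z(J+\Re u+i\tau)\,d\tau+O\big(\log(2+|z|+|u|)\big).
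\end{equation}

For the first estimate, use Lemma \ref{geom}(iv) in \eqref{mod} when $|\tau|\ge C(1+|\Im z|)$, and $|\arg\phi_z|<\pi/2$ for the other $\tau$. With \eqref{H} and Stirling's formula,
\[
|H_z(w)|\le\Theta\,e^{C|\Im z|+\pi|\Im w|/4},\qquad\Big|\frac{\Gamma(w-z)}{\Gamma(-z)}\Big|\le\Theta\,e^{\pi|\Im z|-\pi|\Im w|/2}.
\]
For the second estimate, use only $|\arg\phi_z|<\pi/2$ in \eqref{mod}. Then
\[
\Big|\frac{\Delta(z)}{H_z(s+1)}\Big|\le\Theta\,e^{\pi|\Im s|/2},\qquad\Big|\frac{\Gamma(s+1)\Gamma(z-s)}{\Gamma(z+1)}\Big|\le\Theta\,e^{\pi|\Im z|-\pi|\Im s|}.
\]
Multiply the two bounds in each line. Since $\pi/4>1/2$ and $\pi/2>1$, the factors $\Theta$ can be absorbed in the exponentials. \qed

\end{document}
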